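# Approximate Reactive Synthesis for Expected Impacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** BPMN+CPI describes business processes with choices, probabilistic splits, parallel branches, durations, and $k$-dimensional impacts. Its synthesis problem asks for a deterministic strategy whose expected impacts respect a given bound. We ask how much easier this becomes when a positive bound may be exceeded by a factor $\alpha$, and we answer the question for structured acyclic processes. The factor $k$ is achievable in polynomial time. For every fixed $k\ge 2$ and $1<\alpha<k$, the associated gap problem is NP-complete as soon as either the durations or the impacts are written in binary. When both are unary, we achieve any fixed $\alpha>1$, for fixed $k$, in time $N^{O(\log N)}$ on inputs of length $N$. Under Gap-ETH, this exponent is optimal up to a constant factor for every $1<\alpha<k$. The algorithm becomes polynomial when durations are unary and no single run exceeds the bound by more than a constant factor.

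## 1 Introduction

A business process that is executed many times consumes several resources, and its owner wants the average consumption of each to stay within a budget. Chini, Sala, Simonetti and Zare [5] formalized this setting as BPMN+CPI. They showed that deciding whether a deterministic strategy meets all $k$ budgets in expectation is NP-hard and in PSPACE.

Their hardness argument uses Partition, so it depends on the budgets being exact. Budgets seldom are. This suggests the following question.

> *By how much must the budgets be relaxed before synthesis becomes easy?*

One might expect any positive tolerance to suffice. For fixed $k$, approximation schemes are known for explicitly given Markov decision processes [13, 14]. Parallel branches of a BPMN+CPI process share no state, their impacts add up, and durations do not occur in the objective.

The expectation is wrong. A deterministic controller can mix two options only by reacting to random events that have already happened, and durations decide which events these are. Unless P = NP, the smallest factor achievable in polynomial time is exactly $k$. Table 1 gives the full picture.

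| | Impacts in unary | Impacts in binary |
|---|---|---|
| **Durations in unary** | time $N^{O(\log N)}$, and not $N^{o(\log N)}$ under Gap-ETH | NP-complete |
| **Durations in binary** | NP-complete | NP-complete |

*Table 1. Distinguishing "the bound can be met" from "even $\alpha$ times the bound cannot be met", for fixed $k\ge2$ and $1<\alpha<k$.*

The proofs proceed in three steps.

1. *Timing as verification.* We build processes in which the controller obtains the randomness it needs only if the timing of a run passes a series of tests.
2. *Rounding.* Only a few plays of a winning strategy carry a large share of the expected impact. Away from these plays, randomized decisions can be replaced by deterministic ones at small cost.
3. *Sketches.* The interaction between parallel branches along these plays is summarized by logarithmically many numbers. This allows dynamic programming on the parse tree instead of the exponential state space.

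Section 2 discusses related work. Section 3 gives an example, states the problem, and establishes the factor $k$. Section 4 proves the lower bounds. Section 5 presents the approximation scheme and proves membership in NP. Section 6 concludes.

## 2 Related work

| Work | Model | Strategies | Result |
|---|---|---|---|
| [10] | explicit MDP | randomized | linear programming |
| [6] | explicit MDP | deterministic, stationary | exact problem NP-complete |
| [13, 14] | explicit finite-horizon MDP | deterministic | approximation schemes |
| [5] | BPMN+CPI | deterministic | exact problem NP-hard, in PSPACE |
| **This paper** | BPMN+CPI | deterministic | tight approximability for fixed $k$ |

*Table 2. Synthesis under several expectation constraints.*

The closest algorithms are those of McMahan. He gave an FPTAS for deterministic policies under one constraint [13], and a bicriteria scheme for a fixed number of constraints [14]. Their running times depend on the number of states, which is exponential for concurrent processes. Without probabilistic splits, our problem is a min–max shortest path problem. That problem has an FPTAS for fixed $k$, and summing the objectives is a standard way to obtain the factor $k$ [2]. Proposition 1 is this standard argument. To our knowledge, neither a constant-factor lower bound nor an approximation scheme was known for BPMN+CPI.

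We use several established ideas. Replacing private randomization by observed randomness goes back to Dvoretzky, Wald and Wolfowitz [8]. Lemma 3 is a Shapley–Folkman argument [17]. Cutting a decision tree into segments over which probabilities change little follows the block-adaptive policies of [4, 11]. In Section 4, the base-three encoding is that of Erdős and Turán [9], and splitting $\nu$ variables into blocks of about $\sqrt\nu$ is in the spirit of birthday repetition [1].

## 3 BPMN+CPI with a Tolerance

### 3.1 Motivating Example

A workshop runs two branches in parallel. In the first, an inspection lasts $d_1$ minutes and then sends a part to one of two stations, each with probability $1/2$. In the second, a preparation lasts $d_2$ minutes, and then the worker chooses an electric oven, with impact $(2,0)$, or a gas oven, with impact $(0,2)$. Nothing else has any impact. The bound is $(1,1)$.

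If $d_1<d_2$, the worker can let the station determine the oven. The expected impact is $(1,1)$, so this strategy wins. If $d_1\ge d_2$, the worker has observed nothing, and every strategy exceeds one budget by a factor of $2$. Thus the duration of a task with no impact can change the optimum by a factor equal to the number of resources.

### 3.2 Problem Formulation

**Definition 1.** A *process* is a term built from tasks by sequence $P;P'$, parallel composition $P\parallel P'$, choice $P\oplus P'$, and nature $P\oplus_pP'$, where $0<p<1$ is rational. A task $t$ has an impact $I(t)\in\mathbb N^k$ and an integer duration $d(t)\ge1$.

We identify a process with its parse tree, which has $n$ nodes. The children of $v$ are $v0$ and $v1$. Choice and nature nodes are *gateways*, and their children are *outcomes*. At a nature gateway $v$, we write $p(v0)=p$ and $p(v1)=1-p$.

**Definition 2.** A *run* is obtained from the root by descending into both children of every sequence or parallel node and into one child of every gateway. Its impact is the sum of the impacts of its tasks. Its nodes are timed as follows.

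- The root starts at time $0$, and a task $t$ ends $d(t)$ units after it starts.
- A sequence starts with its left child and ends with its right child. The right child starts when the left one ends.
- For any other inner node, the children in the run start one unit after the node starts. The node ends one unit after the last of them ends.

A gateway fires when it starts, and a choice sees the nature outcomes of strictly earlier times. This is the timed net semantics of [5], stated on the parse tree with unit delays for splits and joins. Other constant delays would change nothing: our algorithm can treat them as tasks, and our reductions use a time unit larger than their total.

Number the gateways within $\{0,\dots,n-1\}$, choices first. The *stamp* of a gateway in a run, and of its outcome, is $n$ times the gateway's start time plus its number. A *history* is a prefix of the list of outcomes of a run, ordered by stamp. It is *complete* if it is the whole list. We write $\Pr(h)$ for the product of the probabilities of the nature outcomes in $h$.

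**Lemma 1.** *Suppose a run $\rho'$ contains every outcome that has stamp below $t$ in a run $\rho$. Then $\rho$ and $\rho'$ have the same gateways of stamp at most $t$, with the same stamps.*

*Proof.* The presence and start time of a gateway are determined by the outcomes of its predecessors in the control flow, and these have smaller stamps. So every gateway of $\rho$ with stamp at most $t$ occurs in $\rho'$ with that stamp.

If the converse fails, take a counterexample $g$ in $\rho'$ with least stamp. Its predecessors occur in $\rho$ with stamps below $t$, so they have the same outcomes in both runs. Then $g$ occurs in $\rho$ with the same stamp, a contradiction. ∎

Hence a history determines the next gateway, if there is one. A *strategy* selects an outcome for each history that is followed by a choice. Strategies are deterministic unless we say otherwise. Given a bound $b$ with positive integer entries, the *load* of a strategy $\sigma$ is
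$$\max_{1\le j\le k}\ \mathbb E_\sigma[I_j]/b_j .$$
The strategy is *winning* if its load is at most $1$.

We represent strategies as follows.

**Definition 3.** A *plan* fixes one outcome for each choice gateway. A *skeleton* is a nonempty prefix-closed set $S$ of histories. Its maximal members are *exits*. Every other member has exactly one immediate extension in $S$ if a choice follows it, and both immediate extensions if nature follows it. A *controller* is a skeleton with a plan for each exit. It follows the skeleton until it reaches an exit, and then follows the plan of that exit.

The load of a controller can be computed in polynomial time.

> **Problem 1 ($\alpha$-Synthesis).** Given a process and a bound, return a controller of load at most $\alpha$, or correctly report that no winning strategy exists.
>
> **Problem 2 ($\alpha$-Gap).** Distinguish instances that have a winning strategy from those in which every strategy has load greater than $\alpha$.

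An algorithm for Problem 1 also solves Problem 2.

We write $N$ for the input length and $T$ for the longest duration of a run. We write $R$ for the largest ratio $I_j(\rho)/b_j$ over all runs $\rho$ and components $j$, or $2$ if that is larger. Both $T$ and $R$ are computed bottom-up. Outside Section 4, we rescale the impacts so that $b=\mathbf 1$.

### 3.3 Flows and Plans

For a history $h$, an *$h$-flow* is a nonnegative function $f$ on the nodes such that:

- $f(\mathrm{root})=1$;
- $f(v0)=f(v1)=f(v)$ at sequence and parallel nodes;
- $f(v0)+f(v1)=f(v)$ at gateways;
- $f(u)=f(v)$ if the outcome $u$ of $v$ belongs to $h$;
- $f(u)=p(u)f(v)$ for the outcomes $u$ of a nature gateway $v$ not resolved in $h$.

Put $I(f)=\sum_tf(t)I(t)$. Under any strategy, possibly randomized, the probabilities of executing the nodes conditional on $h$ form an $h$-flow $f$. The conditional expected impact of the whole run is then $I(f)$.

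Define $m(t)=\|I(t)\|_1$ on tasks. Extend $m$ by sums at sequence and parallel nodes, weighted averages at nature gateways, and minima at choices. The *greedy plan* always selects a child of minimum $m$. Let
$$M(h)=m(\mathrm{root})+\sum_{u\in h}\bigl(m(u)-m(\mathrm{parent}(u))\bigr).\tag{1}$$

**Lemma 2.** *The $h$-flows are exactly the convex combinations of the flows obtained by following a plan after $h$. The minimum of $\|I(f)\|_1$ over them is $M(h)$, and the greedy plan attains it.*

*Proof.* Given $f$, draw a plan by selecting the outcome $u$ of each unresolved choice $v$ independently with probability $f(u)/f(v)$, and arbitrarily if $f(v)=0$. By induction from the root, the expected flow of this plan is $f$. The reverse inclusion holds by convexity.

For the second claim, telescoping gives
$$\|I(f)\|_1=m(\mathrm{root})+\sum_{v\text{ inner}}\bigl(f(v0)m(v0)+f(v1)m(v1)-f(v)m(v)\bigr).$$
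A gateway resolved in $h$ has flow $1$ and contributes its term in (1). An unresolved choice contributes a nonnegative amount, which is zero under the greedy plan. All other terms vanish. ∎

In particular, durations would be irrelevant to a controller that could randomize.

**Proposition 1.** *$k$-Synthesis is solvable in polynomial time.*

*Proof.* If $m(\mathrm{root})>k$, then no winning strategy exists, by Lemma 2. Otherwise the greedy plan has load at most $k$. ∎

## 4 Computational Complexity

Throughout this section, $k\ge2$ and $1<\alpha<k$ are fixed. We allow rational impacts and bounds and clear denominators afterwards.

### 4.1 Building Blocks

The reductions use the following processes, where $B$ and $U$ are integers.

- $\mathsf{skip}$ is a task with zero impact and duration $1$.
- $\mathsf{pay}(c)$ is a task with impact $c\mathbf 1$ and duration $1$.
- $\mathsf{wait}(\tau)$ is a task with zero impact and duration $\tau U$. We put $\mathsf{wait}(0)=\mathsf{skip}$.
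- $\mathsf{pick}(c)$ is a nested choice among $k$ unit-duration tasks with impacts $ce_1,\dots,ce_k$.
- $\mathsf{alarm}[P]$ is $P\oplus_{1/B}\mathsf{skip}$. The alarm *rings* if $P$ is taken.

Iterated operators are nested binary ones, and an empty parallel composition is $\mathsf{skip}$.

The *nominal time* of a node in a run is its start time when $\mathsf{wait}(\tau)$ takes $\tau$ and nothing else takes any time. A node of nominal time $\tau$ actually starts in $[\tau U,\tau U+2n]$. We set $U=2n+1$, so a smaller nominal time implies a strictly earlier start. All times in this section are nominal.

We will repeatedly use one observation. If a history $h$ consistent with a strategy commits the run to a task $t$, then $t$ contributes at least $\Pr(h)I(t)$ to the expected impact.

### 4.2 Binary Durations

**Theorem 1.** *With binary durations, $\alpha$-Gap is NP-hard. This holds even with one parallel split, $k$ nature gateways, and all impacts, bounds and probabilities taken from a finite set depending only on $k$ and $\alpha$.*

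*Proof.* Take a Subset Sum instance $a_1,\dots,a_r$ with target $z$. Choose $B$ with $\alpha(1+k/B)<k$. Let $\mathsf{die}$ consist of $k-1$ nested nature gateways leading to $k$ equally likely copies of $\mathsf{skip}$. The process is $P_1\parallel P_2$, where
$$
\begin{aligned}
P_1&=(\mathsf{wait}(4a_1)\oplus\mathsf{skip});\dots;(\mathsf{wait}(4a_r)\oplus\mathsf{skip});\ \mathsf{alarm}[\mathsf{wait}(3);\mathsf{pick}(kB)],\\
P_2&=\mathsf{wait}(4z+1);\ \bigl((\mathsf{pay}(k);\mathsf{wait}(1);\mathsf{die})\oplus\mathsf{skip}\bigr).
\end{aligned}
$$
The bound is $(1+k/B)\mathbf 1$.

Suppose some subset sums to $z$, and select its waits. The alarm fires at time $4z$. At time $4z+1$, pay exactly if it rang. In that case the die is rolled at time $4z+2$, and we let it determine the pick at time $4z+3$. Every component has expectation $1+k/B$.

Suppose no subset sums to $z$, and fix a strategy. The history before the first nature gateway has probability $1$. If it contains the decision to pay, every component has expectation at least $k$. Otherwise the first nature gateway is the alarm, at some time $4y$ with $y\ne z$.

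If $y>z$, payment has already been declined. If $y<z$, the pick precedes the decision in $P_2$. In both cases the alarm is the only nature gateway before the pick is resolved, so some component has expectation at least $kB/B=k$. The load therefore exceeds $\alpha$. ∎

### 4.3 Unit Durations

We use two standard tools.

*Gap-3SAT.* The input is a formula with $\nu$ variables and $J$ clauses of at most three literals. Each variable occurs at least once and at most $\Delta$ times, so $\nu/3\le J\le\Delta\nu$. Either the formula is satisfiable, or every assignment violates at least $\theta J$ clauses. For some constants $\Delta$ and $0<\theta<1$, distinguishing the two cases is NP-hard [3, 16]. Gap-ETH [7, 15], combined with the linear-size degree reduction of [16], asserts that for some such constants it cannot be done in time $2^{o(\nu)}$.

*Expanders.* For every $\lambda>0$ there is a $K$ with the following property. For every perfect square $\ell$, one can construct in polynomial time a $K$-regular multigraph on $\ell$ vertices in which any two sets $X,Y$ with no edge between them satisfy $|X||Y|\le\lambda\ell^2$. This follows from the mixing lemma applied to powers of the Margulis–Gabber–Galil graphs [12].

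**Theorem 2.** *Consider processes in which every task has duration $1$ and probabilities are written in unary.*

1. *If impacts and bounds are binary, $\alpha$-Gap is NP-hard.*
2. *If they are unary, $\alpha$-Gap has no $N^{o(\log N)}$-time algorithm, unless Gap-ETH fails.*

The controller will encode an assignment in the timing of a chain of alarms. Parallel *auditors* test this timing, and each successful auditor supplies one biased coin. Many coins are needed to balance the final pick.

*Proof.* **Parameters.** Choose the following constants in order.

- Let $\eta$ be the reciprocal of an integer, with $\alpha(1+2\eta)<k(1-\eta)$.
- Let $C$ be an integer with $ke^{-C}\le\eta$, and put $w=4C/\eta$.
- Let $K$ be the expander degree for $\lambda=\theta/(12w\Delta)$.
- Let $B$ be an integer with $B\ge 8Kwk4^C/(\theta\eta)$.

Let $\ell\le\nu$ be the square of a multiple of $w$, to be specified at the end. Put $q=C/\ell$, which is at most $1/4$.

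Split the variables into $\ell$ groups of size at most $\lceil\nu/\ell\rceil$, indexed by the vertices $1,\dots,\ell$ of the expander. Let $V_j$ be the union of the groups adjacent to $j$. Then $|V_j|\le s:=K\lceil\nu/\ell\rceil$, and each variable lies in at most $K$ of these sets. Any $\ell/w$ of the sets miss at most $\lambda w\ell$ groups, hence at most $2\lambda w\nu$ variables. Since $2\lambda w\nu\Delta\le\theta J/2$, we obtain:

> (†) Any $\ell/w$ of the sets $V_j$ together contain all the variables of all but at most $\theta J/2$ clauses.

Give the variables of $V_j$ distinct weights among the powers $3^{(j\bmod w)s+r}$, $0\le r<s$. For an assignment $a$ on $V_j$, let $z_j(a)$ be the total weight of its true variables. Put $Z=3^{ws}$. Then $z_j$ is injective and $2z_j(a)<Z$.

**The chain.** With $a$ ranging over the assignments on $V_j$, define
$$D_j=\bigoplus_a\mathsf{wait}(4z_j(a)),\qquad D'_j=\bigoplus_a\mathsf{wait}(4Z-8z_j(a)).$$
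The process is $P_1$, where
$$
\begin{aligned}
P_j&=A_j\parallel\Bigl(D_j;\ \mathsf{alarm}\bigl[D'_j;\ \mathsf{alarm}[D_j;P_{j+1}]\bigr]\Bigr)\qquad(1\le j\le\ell),\\
P_{\ell+1}&=\mathsf{alarm}\bigl[\mathsf{wait}(3);\mathsf{pick}(kB^{2\ell+1})\bigr].
\end{aligned}
$$
The two occurrences of $D_j$ are separate copies. Number the nested alarms $1,\dots,2\ell+1$, from the outside in.

**The auditors.** A *ticket of price $c$ on alarm $r$* is the process
$$\mathsf{tk}(\tau,r,c)=\mathsf{wait}(4\tau+1);\ \bigl(\mathsf{pay}(cB^r)\oplus\mathsf{wait}(8\ell Z+4)\bigr).$$
It is *bought* if the left option is chosen. Put $c_1=\eta/(2\ell)$ and $c_2=\eta/(4KJ\ell)$. For $i\le j$ and an assignment $a$ on $V_j$, let
$$\mathsf{claim}_i(j,a)=\mathsf{tk}\bigl((j-i)Z+z_j(a),\,2j-1,\,c_2\bigr)\parallel\mathsf{tk}\bigl((j-i+1)Z-z_j(a),\,2j,\,c_2\bigr).$$
For a clause $Q$, let
$$\mathsf{test}_i(Q)=\bigoplus_{x\in Q}\ \ \mathop{\Big\Vert}_{j\ge i,\ \mathrm{var}(x)\in V_j}\ \ \bigoplus_{a\models x}\mathsf{claim}_i(j,a).$$
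Here $x$ ranges over the literals of $Q$, and $a$ over the assignments on $V_j$ that make $x$ true. Finally,
$$A_i=\Bigl(\mathsf{tk}\bigl((\ell+1-i)Z,\,2\ell+1,\,c_1\bigr)\parallel\mathop{\Big\Vert}_Q\mathsf{test}_i(Q)\Bigr);\ \mathsf{wait}(1);\ (\mathsf{skip}\oplus_q\mathsf{skip}).$$
We call the first ticket the *deadline ticket* of $A_i$, and the last gateway its *coin*. The bound is $(1+2\eta)\mathbf 1$.

If $A_i$ buys every ticket it meets, its coin fires $4(\ell+1-i)Z+2$ units after $A_i$ starts. If it declines one, its coin comes too late for the pick, whose time is at most $8\ell Z+3$.

**Satisfiable formulas.** Fix a satisfying assignment. Use its restrictions in all delays and claims, and select a true literal in each test. Buy a ticket on alarm $r$ exactly when that alarm has already rung.

A ticket of price $c$ then has expected impact at most $c\mathbf 1$. Each auditor can meet only its deadline ticket and at most $2KJ$ others, so all tickets together contribute at most $\eta\mathbf 1$.

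Suppose all alarms ring. Then $P_j$ starts at time $4(j-1)Z$. Every ticket is offered one unit after its alarm, and so is bought. All $\ell$ coins fire at time $4\ell Z+2$, before the pick.

Each joint result of the coins has conditional probability at most $(1-q)^\ell\le e^{-C}$. Distribute these results among $k$ classes, always adding to a class of least probability. Every class ends with probability at most $1/k+e^{-C}$. Let the class determine the pick. Every component then has expectation at most $1+ke^{-C}+\eta\le1+2\eta$.

**Unsatisfiable formulas.** Suppose every assignment violates at least $\theta J$ clauses. Assume for a contradiction that some strategy keeps every component below $k(1-\eta)$. Consider its play in which all alarms ring and every coin takes its outcome of probability $1-q$. Let $4y_j$ be the time at which $P_j$ starts in this play.

Call a ticket on alarm $r$ *premature* if it is bought in this play before that alarm fires. The history at the purchase has probability at least $B^{-(r-1)}(1-q)^\ell\ge B^{-(r-1)}4^{-C}$. A premature ticket of price $c$ therefore contributes at least $cB4^{-C}$ to every component. Hence
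$$\text{total price of the premature tickets}\ <\ \frac{k4^C}{B}\ \le\ \frac{\theta\eta}{8Kw}.\tag{2}$$

Let $E$ be the set of indices $i$ whose coin fires before the pick is fully resolved. The task picked in this play contributes at least $k(1-q)^{|E|}\ge k(1-q|E|)$ to one component. So $|E|>\eta/q=4\ell/w$.

For $i\in E$, the auditor $A_i$ buys every ticket it meets, and the time of its coin gives
$$y_i+(\ell+1-i)Z\le y_{\ell+1}.$$
If this inequality is strict, the deadline ticket is premature. By (2), this happens for fewer than $\ell/w$ indices. Let $E'$ be the set of the remaining indices. Then $|E'|>3\ell/w$, and
$$y_j-y_i=(j-i)Z\qquad\text{for all }i,j\in E'\cup\{\ell+1\}.\tag{3}$$

Call $i\in E'$ *good* if the next element $i'$ of $E'\cup\{\ell+1\}$ is at most $i+w$. The gaps $i'-i$ sum to at most $\ell$, so more than $2\ell/w$ indices are good.

Let $a_j,a'_j,a''_j$ be the assignments selected in the three delays of level $j$. For a good $i$, equation (3) gives
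$$\sum_{j=i}^{i'-1}\bigl(z_j(a_j)-2z_j(a'_j)+z_j(a''_j)\bigr)=0.$$
At most $w$ consecutive levels occur, so this is a combination of distinct powers of $3$ with coefficients in $\{-2,\dots,2\}$. The lowest nonzero coefficient would have to be divisible by $3$, so all coefficients vanish. It follows that $a_i=a'_i=a''_i$. Consequently, for every good $j$, alarms $2j-1$ and $2j$ fire at times
$$4\bigl(y_j+z_j(a_j)\bigr)\qquad\text{and}\qquad4\bigl(y_j+Z-z_j(a_j)\bigr).\tag{4}$$

Let $E_1$ consist of the first $\ell/w$ good indices and $E_2$ of the last $\ell/w$. Define a global assignment as follows. A variable that lies in some $V_j$ with $j\in E_2$ takes its value from one such $a_j$. The other variables are arbitrary. By (†), at least $\theta J/2$ violated clauses contain only variables of the first kind.

Fix such a clause $Q$ and an index $i\in E_1$. The literal selected in $\mathsf{test}_i(Q)$ is false under some $a_j$ with $j\in E_2$, and $j>i$. So $A_i$ executes $\mathsf{claim}_i(j,a)$ for some $a\ne a_j$. By (3), it buys the two tickets of this claim at times
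$$4\bigl(y_j+z_j(a)\bigr)+1\qquad\text{and}\qquad4\bigl(y_j+Z-z_j(a)\bigr)+1.$$
By (4), the first is premature if $z_j(a)<z_j(a_j)$, and the second is premature otherwise.

Distinct pairs $(i,Q)$ give distinct tickets. Their total price is at least
$$\frac{\ell}{w}\cdot\frac{\theta J}{2}\cdot c_2=\frac{\theta\eta}{8Kw},$$
contradicting (2). Every strategy therefore has load at least $k(1-\eta)/(1+2\eta)>\alpha$.

**Size.** The number of nodes and all durations are at most $\mathrm{poly}(\nu)\,2^{O(\nu/\ell)}$. Replacing each wait by a sequence of unit tasks preserves this bound and all firing times. After multiplication by $4KJ\ell/\eta$, impacts and bounds are integers of value at most $\mathrm{poly}(\nu)\,2^{O(\ell)}$. The nature gateways have parameters $1/B$ and $C/\ell$.

Taking $\ell=\Theta(\nu)$ gives a polynomial reduction and proves part 1. Taking $\ell=\Theta(\sqrt\nu)$ gives a unary instance of length $2^{O(\sqrt\nu)}$. An $N^{o(\log N)}$-time algorithm would then solve Gap-3SAT in time $2^{o(\nu)}$, which proves part 2. ∎

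## 5 Synthesizing Strategies

The NP-hardness proofs make either $T$ or $R$ exponentially large. We now give an algorithm whose running time is governed by these two parameters.

**Theorem 3.** *Let $1/\varepsilon$ be a positive integer. Then $(1+\varepsilon)$-Synthesis is solvable deterministically in time*
$$(NTR/\varepsilon)^{O(k^4\varepsilon^{-2}\log(kR/\varepsilon))}.$$
*For fixed $k$ and $\varepsilon$, this is $N^{O(\log N)}$ if durations and impacts are unary. It is polynomial if durations are unary and $R$ is bounded by a constant.*

Put $\gamma=\varepsilon/(20k^2)$ and $\delta=k\gamma$, and define
$$\Phi(h)=\Pr(h)\,M(h).$$
A history is *light* if $\Phi(h)\le\delta$, and *heavy* otherwise. Since $M(h)\le kR$, every heavy history has probability greater than $\gamma/R$.

We append to the process a sequence of $\lceil\log_2(R/\gamma)\rceil$ fair nature gateways with zero impact. They fire after all choices, so they affect neither the strategies nor their loads. Every complete history is now light. From here on, $n$ and $T$ refer to the extended process, which does not affect the claimed running time.

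### 5.1 From Skeletons to Controllers

**Lemma 3.** *Let $S$ be a skeleton whose exits satisfy $\Phi(e)\le\delta'$. Suppose that some randomized strategy following $S$ has load at most $\mu$. Given $S$ and $\mu$, one can compute in polynomial time a controller with skeleton $S$ and load at most $\mu+k\delta'$.*

*Proof.* Let $\Pi$ be the product, over the exits $e$, of the polytopes of $e$-flows. Intersect $\Pi$ with the $k$ inequalities
$$\sum_e\Pr(e)\,I(f_e)\le\mu\mathbf 1.$$
The conditional flows of the randomized strategy show that the intersection is nonempty. Compute one of its vertices by linear programming.

The smallest face of $\Pi$ containing this vertex has dimension at most $k$. Otherwise we could move in two opposite directions within that face without changing the $k$ sums. A face of a product is a product of faces, so all but at most $k$ of the flows $f_e$ are vertices of their own polytopes. By Lemma 2, these are flows of plans.

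Use the greedy plan at the remaining exits. Each such exit $e$ then contributes at most $\Phi(e)\le\delta'$ to any component. ∎

Let $\sigma$ be winning. Let $H(\sigma)$ be the tree of the histories that are consistent with $\sigma$ and all of whose prefixes, themselves included, are heavy. Its maximal members describe disjoint events. By Lemma 2, their values of $\Phi$ sum to at most $\|\mathbb E_\sigma[I]\|_1\le k$. Therefore
$$H(\sigma)\text{ has fewer than }1/\gamma\text{ branches.}\tag{5}$$

**Corollary 1.** *If a winning strategy exists, there is a controller of load at most $1+\varepsilon$ with $O(nk^2/\varepsilon)$ exits. Hence $\alpha$-Gap is in NP, as a promise problem, for every fixed $\alpha>1$.*

*Proof.* Form a skeleton from the empty history and the immediate extensions of members of $H(\sigma)$ that are consistent with $\sigma$. By (5), it has $O(n/\gamma)$ members. Its exits are light, and $\sigma$ follows it. Apply Lemma 3. For $\varepsilon\le\alpha-1$, the resulting controller is a polynomial-size certificate. ∎

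Together with Theorems 1 and 2, this gives the NP-complete entries of Table 1.

### 5.2 From Strategies to Sketches

It remains to find a suitable skeleton. The difficulty is that the probability of a history depends on all parallel branches at once. We will record this probability at only a few stamps.

Put
$$\beta=1+\gamma/n,\qquad G=\lceil n^2R/\gamma\rceil,\qquad L=\lceil5\gamma^{-2}\ln(R/\gamma)\rceil.$$
Let $\widetilde M(h)$ be the sum (1) with $m(\mathrm{root})$ and each difference rounded up to a multiple of $\delta/n$. Thus $M(h)\le\widetilde M(h)\le M(h)+\delta$.

**Definition 4.** A *sketch* consists of:

- a full binary tree $X$ with at most $L$ nodes;
- a stamp $t_x$ for each inner node $x$, strictly increasing along branches;
- a run $\rho_x$ for each $x\in X$;
- a function $F$ from the nodes of the process to $\{0,1/G,2/G,\dots,2\}$.

Let $t_x^-$ be the stamp of the parent of $x$, or $-1$ at the root. The *window* of an inner node $x$ is the open interval $(t_x^-,t_x)$. Let $h_x$ be the history of $\rho_x$ up to and including stamp $t_x^-$, and put
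$$j_x=\sum_{u\in h_x\text{ a nature outcome}}\bigl\lfloor\log_\beta(1/p(u))\bigr\rfloor,\qquad\omega_x=\beta^{-j_x}.$$
The following conditions are required.

**(S1)** For every inner $x$, the run $\rho_x$ has a nature gateway $g$ with stamp $t_x$. For $i=0,1$, the run $\rho_{xi}$ contains $gi$ and every outcome that has stamp below $t_x$ in $\rho_x$.

**(S2)** For every leaf $x$, we have $\omega_x\widetilde M(h_x)\le4\delta$.

**(S3)** If a nature gateway of $\rho_x$ has its stamp in the window of $x$, then its outcome $u\notin\rho_x$ satisfies $p(u)\le\gamma$ and $\omega_x\,p(u)\,m(u)\le2\delta$.

**(S4)** We have $F(\mathrm{root})\ge1$. At sequence and parallel nodes, $F(vi)\ge F(v)$. At nature gateways, $F(vi)\ge p(vi)F(v)$. At choices, $F(v0)+F(v1)\ge F(v)$.

**(S5)** For every outcome $u$ of a choice, $F(u)\ge\sum_x\omega_x$. The sum is over the inner $x$ such that $u$ occurs in $\rho_x$ with stamp in the window of $x$.

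**(S6)** In every component, $\sum_tF(t)I(t)$ is at most $1+5\gamma$ after each summand is rounded up to a multiple of $\gamma/n$.

Since $\beta^n\le e^\gamma$, the definition of $\omega_x$ gives
$$\Pr(h_x)\le\omega_x\le e^\gamma\Pr(h_x).\tag{6}$$

**Lemma 4.** *If a winning strategy exists, then a sketch exists.*

*Proof.* Let $\sigma$ be winning. We construct $X$ together with the histories $h_x$, starting with the empty history at the root.

If $h_x$ is light, then $x$ is a leaf, and $\rho_x$ is any run extending $h_x$. Otherwise we extend $h_x$ step by step.

- At a choice, follow $\sigma$. This does not decrease $\Phi$.
- At a nature gateway, suppose that exactly one extension is heavy and that its probability is at least $(1-\gamma)\Pr(h_x)$. Then continue along it.
- At any other nature gateway, stop. Let $t_x$ be its stamp, and let $h_{x0},h_{x1}$ be the two extensions.

The procedure does stop, because complete histories are light. Call the histories visited the *segment* of $x$, and let $\rho_x$ be any run extending the last of them. Condition (S1) holds by construction.

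*Size.* The segments partition $H(\sigma)$. By (5), fewer than $2/\gamma$ of them end with zero or two heavy extensions. Across each other segment, including its final step, the probability falls by a factor below $1-\gamma$. Heavy histories have probability above $\gamma/R$, so a branch contains at most $\gamma^{-1}\ln(R/\gamma)$ such segments. The number of inner nodes is thus at most $2/\gamma+\gamma^{-2}\ln(R/\gamma)$, and $|X|\le L$.

*Conditions (S2) and (S3).* At a leaf, (6) gives
$$\omega_x\widetilde M(h_x)\le e^\gamma(\Phi(h_x)+\delta)\le4\delta.$$
For every history $h$ in the segment of $x$,
$$\omega_x\le\frac{e^\gamma}{1-\gamma}\Pr(h)\le(1+3\gamma)\Pr(h).\tag{7}$$
Suppose the segment passes through a nature gateway at $h$ and omits the outcome $u$. The continuation rule gives $p(u)\le\gamma$ and $\Phi(hu)\le\delta$. Also $M(hu)\ge m(u)$, because after $hu$ the subprocess $u$ is certain to run and none of its gateways is resolved. With (7), this gives $\omega_xp(u)m(u)\le2\delta$.

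*Conditions (S4)–(S6).* Let $f$ be the flow of $\sigma$, and set
$$F(v)=\frac{\lceil(1+3\gamma)Gf(v)\rceil+\mathrm{depth}(v)}{G}.$$
The excess $F(v)-(1+3\gamma)f(v)$ lies in $[0,n/G]$ and does not decrease from parent to child. So $F\le2$, and (S4) follows from the flow equations.

Distinct segments that select $u$ do so at distinct histories. The probabilities of these histories sum to at most $f(u)$, so (7) yields (S5).

Every task has impact at most $R\mathbf 1$. Hence every component of $\sum_tF(t)I(t)$ is at most $1+3\gamma+n^2R/G\le1+4\gamma$. Rounding adds at most $\gamma$, which gives (S6). ∎

**Lemma 5.** *From a sketch one can compute, in polynomial time, a controller of load at most $1+\varepsilon$.*

*Proof.* For an inner node $x$, let $h_x^+$ be the history of $\rho_x$ just before stamp $t_x$. By (S1) and Lemma 1, its two immediate extensions are $h_{x0}$ and $h_{x1}$. The paths from $h_x$ to $h_x^+$ therefore fit together into a tree. Adding both extensions at every nature gateway on these paths gives a skeleton $S$. If $X$ is a single leaf, $S$ contains only the empty history.

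The exits of $S$ are the histories $h_x$ of the leaves and the *side exits* $hu$, where $u$ is an omitted outcome as in (S3).

For an outcome $u$ of a choice, let $\Lambda(u)$ be the total probability of the non-exit histories at which $S$ selects $u$. By (6) and (S5), we have $\Lambda(u)\le F(u)$.

Consider the following randomized strategy. It follows $S$ until an exit. Afterwards, at a choice $v$, it selects $vi$ with probability proportional to $F(vi)-\Lambda(vi)$, and arbitrarily if both numbers vanish. Let $f$ be its flow.

We show that $f\le F$ by induction from the root. By (S4), only choices need an argument. The probability of resolving a choice $v$ after an exit is
$$f(v)-\Lambda(v0)-\Lambda(v1)\ \le\ \sum_{i=0,1}\bigl(F(vi)-\Lambda(vi)\bigr).$$
The share sent to $vi$ is therefore at most $F(vi)-\Lambda(vi)$, and so $f(vi)\le F(vi)$.

By (S6), this strategy has load at most $1+5\gamma\le2$. It reaches each $h\in S$ with probability $\Pr(h)$, so Lemma 2 gives $\Phi(h)\le2k$ throughout $S$.

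For a leaf $x$, (S2) and (6) give $\Phi(h_x)\le4\delta$. For a side exit $hu$ on the path of $x$, equations (1) and (6) and condition (S3) give
$$\Phi(hu)\le p(u)\Phi(h)+\omega_x\,p(u)\,m(u)\le2k\gamma+2\delta=4\delta.$$
Lemma 3 now produces a controller of load at most $1+5\gamma+4k^2\gamma\le1+\varepsilon$. ∎

### 5.3 Finding a Sketch

*Proof of Theorem 3.* Enumerate the tree $X$, the stamps $t_x$, and candidate values for the integers $j_x$. Stamps are less than $n(T+1)$, and each $j_x$ is polynomially bounded in $N/\varepsilon$. There are thus $(NT/\varepsilon)^{O(L)}$ possibilities, and each one fixes the numbers $\omega_x$.

For each possibility, we search for a labelling of the parse tree. The label of a node $v$ contains $F(v)$. For every $x\in X$, it also contains either the start and end times of $v$ in $\rho_x$, or a mark saying that $v\notin\rho_x$. There are at most $((T+1)^2+1)^L(2G+1)$ labels.

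That the labels describe correctly timed runs is a conjunction of conditions, each involving one node and its children. The same holds for (S1), (S3), (S4) and (S5), since a stamp identifies both a gateway and its start time.

The remaining conditions concern at most $2L+k$ sums: those defining the $j_x$, those defining $\widetilde M(h_x)$ for the leaves, and those in (S6). Each summand is determined by the labels of one node and its children. Measured in units of $1$, $\delta/n$ and $\gamma/n$ respectively, all partial sums are integers of absolute value polynomial in $NR/\varepsilon$.

We now work bottom-up. For each node $v$, compute all pairs consisting of a label of $v$ and a vector of partial sums that arise from a locally valid labelling of its subtree. The table of $v$ is obtained by trying every label of $v$ with every pair of entries of its children. At the root, check that the sums agree with the candidate values $j_x$ and satisfy (S2) and (S6). Back-pointers recover a sketch if one exists.

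The search takes time $(NTR/\varepsilon)^{O(L+k)}$, and $L=O(k^4\varepsilon^{-2}\log(kR/\varepsilon))$. If no sketch exists, then no winning strategy exists, by Lemma 4. Otherwise Lemma 5 gives the required controller. ∎

## 6 Conclusion

We determined how much tolerance makes deterministic synthesis easy for structured acyclic BPMN+CPI processes with a fixed number $k\ge2$ of resources. The factor $k$ is achieved by a plan that ignores durations and history. Every smaller fixed factor is NP-hard. With unary durations and impacts, every fixed factor strictly between $1$ and $k$ can be achieved in time $N^{O(\log N)}$, and under Gap-ETH none can be achieved in time $N^{o(\log N)}$.

Two questions remain open. The first is the best dependence on $k$ and $\varepsilon$ in Theorem 3, which we have not optimized. The second concerns the semantics. Both reductions use the rule that a choice must be made as soon as it is reached, and we do not know whether the threshold remains $k$ when the controller may postpone its choices.
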